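# Minimax Bounds for Cost-Sensitive Recovery of Low-Rank 0-1 Matrices from Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive matrix decomposition charges α times more for a missed positive than for a false one, and its known error bound grows linearly in α. This paper determines how far that dependence can be improved for low-rank 0-1 matrices. Let an n × m 0-1 matrix, n ≤ m, differ in at most v entries from a 0-1 matrix of rank at most r. Let each of its ones be observed independently with known probability ρ ≤ 1/2. For 1 ≤ α ≤ ρm, we prove that the minimax cost is

$$\Theta\big(\min\{nm,\ rm\log(2\alpha)/\rho+\alpha v\}\big).$$

Thus the low-rank part pays only the logarithm of the cost ratio, and the outliers pay all of it. No incoherence is assumed. For larger α a term of order at least min{nm, αr/ρ²} matters, and our bounds agree within a factor O(log 2α). When ρm ≥ α⁴r log²(1+m), a polynomial-time estimator attains the optimal order. In a corresponding range we also find the minimax order over log-determinant balls.

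## 1 Introduction

Implicit feedback reveals some of the items that a user likes and none that the user dislikes. Overlooking a good item is often more expensive than suggesting a poor one. Yang et al. [1] built this asymmetry into CSRR, a matrix decomposition model with three parts: a cost ratio α, a log-determinant surrogate for the rank, and a sparse outlier matrix. Their guarantee adapts the nuclear-norm analysis of Hsieh et al. [2] and is proportional to α. It leaves open whether the structure imposed by the model allows a better dependence.

Existing minimax theory does not answer this question. The bounds for 1-bit completion [3] and Poisson completion [4] concern symmetric losses. Spectral arguments such as those of [4] give O(rm/ρ) mistakes for rank r, apart from additive logarithmic terms, and this order cannot be improved. The resulting cost bound is O(αrm/ρ), which is the best earlier bound we know. Results on cost-sensitive classification [5] and on abstention [6] treat general hypothesis classes with both labels visible. The closest ideas appear in partial matrix completion. Hazan et al. [7] select entries that can be completed reliably, and Kelner et al. [8] complete most rows and columns without incoherence. Both observe entries of every value, and neither treats asymmetric costs.

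In this work, we show that the factor α can be replaced by log(2α), and by nothing smaller, when α ≤ ρm and the cost is below the trivial bound nm. The upper bound rests on a counting lemma: after a few rows and columns are removed, a sparse low-rank matrix with entries 0, ±1 has a very short description. This confines nearly all mistakes to a few rows and columns. We then cover the missed positives by predicting ones on a few more.

For α > ρm, we construct matrices that hide extra positives behind missing ones, which implicit feedback detects poorly. If r ≥ log(2α) and α^{1+ε}r ≤ ρ²nm for a fixed ε > 0, they show that our upper bound is tight up to a factor O_ε((log log α)²) as α grows. Finally, when ρm ≥ α⁴r log²(1+m), we attain the optimal order in polynomial time, and we apply this to the log-determinant function of [1].

## 2 Algorithm

Let Y ∈ {0,1}^{n×m}. By transposing, assume n ≤ m. We observe A with A_ij = Y_ij ξ_ij, where the ξ_ij are independent Bernoulli(ρ) and 0 < ρ ≤ 1/2 is known. This is the independent version of the sampling in [1]. For a 0-1 estimate with M_p false negatives and M_n false positives relative to Y, and for α ≥ 1, define

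$$\mathrm{cost}=\alpha M_p+M_n,\qquad \mathfrak C(\mathcal Y)=\inf_{\hat Y}\sup_{Y\in\mathcal Y}\mathbb E[\mathrm{cost}].\tag{2.1}$$

Estimators may be randomized. Predicting all ones costs at most nm.

For integers 1 ≤ r ≤ n and v ≥ 0, let 𝒴(r,v) consist of the 0-1 matrices that differ in at most v entries from a 0-1 matrix U of real rank at most r. The rank condition is on U, and not on a latent matrix that is thresholded to produce it.

Throughout, ℓ = log(2α) and Λ = log(1+m). A *line* is a row or a column, ‖·‖ is the operator norm, and C, c > 0 are universal constants that may change between occurrences.

**Remark:** The losses in [1] are evaluated against A. Suppose an estimate is scored against an independent copy of A with cost ratio β. Its expected score then exceeds that of Y by (βρ − 1 + ρ)M_p + M_n. So (2.1) is also this excess cost, with β = (α + 1 − ρ)/ρ.

From A we can generate s independent samples A⁽¹⁾, …, A⁽ˢ⁾ of rate p = 1 − (1−ρ)^{1/s} ∈ [ρ/s, ρ]. At each observed entry, we draw s independent Bernoulli(p) bits conditioned on not all being zero.

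### 2.1 Stable Matrices

**Definition 1.** A matrix is *K-stable* if, for every s, setting any s lines to zero lowers its rank by at most s/K. The *weight* of a vector or matrix is its number of nonzero entries.

The next two lemmas are a matrix analogue of the counting bound of Khanna, Putterman and Sudan [9], which extends Karger's cut counting [10]. That bound says that a linear code has few light codewords after a few coordinates are removed. In our setting the row and column spaces are unknown and must be counted too.

**Lemma 2.1.** *Any matrix D can be made K-stable by zeroing at most K·rank(D) lines.*

*Proof.* Write D_T for D with the lines in T zeroed. Choose T to minimize |T| + K·rank(D_T). Comparison with the empty set bounds |T|. Comparison with the supersets of T shows that D_T is K-stable. ∎

**Lemma 2.2.** *The number of K-stable matrices in {0,±1}^{n×m} with rank at most 2r and weight at most w is at most exp(3wℓ/K + 8rm/α).*

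*Proof.* Choose a row basis I of such a matrix D greedily, in order of increasing weight. Let s_t be the number of rows of weight greater than t. The number of basis rows of weight greater than t equals the rank lost by zeroing those s_t rows, so it is at most s_t/K. Summing over integers t ≥ 0 shows that the basis has total weight at most w/K. Choose a column basis J in the same way.

The matrix D_{I,J} is invertible and

$$D=D_{:,J}\,D_{I,J}^{-1}\,D_{I,:}.$$

Pad D_{:,J}, D_{I,J} and D_{I,:} with zeros to sizes n × 2r, 2r × 2r and 2r × m. They form a string that determines D, with length at most 8rm and weight at most 3w/K. The zero matrix is encoded by the zero string.

The sum of (2α)^{−weight} over all strings in {0,±1}^L is (1 + 1/α)^L. Hence there are at most (2α)^{3w/K}(1 + 1/α)^{8rm} encodings. ∎

### 2.2 Voting and Covering

Split A into two samples of rate p. Set K = 288ℓ/p and k = ⌈2Kr⌉.

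A *test set* is a nonempty set S consisting of all the +1 positions of some K-stable matrix in {0,±1}^{n×m} with rank at most 2r and weight at most 2|S|. Its *vote* is 1 if A⁽¹⁾ has at least p|S|/2 ones in S, and 0 otherwise.

The *defect* δ(X) of a 0-1 matrix X is the largest size of a test set on which X is constant and differs from the vote. It is zero if there is no such set.

> **Algorithm 1**
>
> 1. Choose X to minimize δ(X) among 0-1 matrices of rank at most r. Set Ŷ = X.
> 2. Scan the ones of A⁽²⁾ in uniformly random order. If the current entry is 0 in Ŷ, *pick* it and fill its row and column of Ŷ with ones.
> 3. Return Ŷ after 2k picks, or at the end of the scan.

Step 1 follows the minimum-distance principle of density estimation [11]. Step 2 builds a greedy matching on a sample, as in the filtering method of [12]. The algorithm does not need v.

**Lemma 2.3.** *Let Y ∈ 𝒴(r,v). Outside some set of at most k lines, X and Y differ in at most z = 2δ(U) + v entries, and*

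$$\mathbb Ez\le C\Big(v+\frac{rm}{\alpha p}+\frac1{p^2}\Big).$$

*Proof.* By Lemma 2.1, zeroing at most k lines of X − U leaves a K-stable matrix D. If D ≠ 0, its larger sign class is a test set, since we may replace D by −D. On this set X and U are opposite constants, so the vote contradicts one of them. Its size is therefore at most max{δ(X), δ(U)} = δ(U). This proves the first claim.

Now consider a test set of size b ≥ 4v on which U is constant. Its expected number of ones in A⁽¹⁾ is at least 3pb/4 if the constant is 1, and at most pb/4 if it is 0. By the Chernoff bounds, the vote contradicts U with probability at most e^{−pb/24}.

By Lemma 2.2, there are at most exp(pb/48 + 8rm/α) test sets of size b. Hence Pr(δ(U) = b) ≤ e^{−pb/96} for all b ≥ b₀ = 4v + 768rm/(αp). It follows that

$$\mathbb E\delta(U)\le b_0+\sum_{b\ge1}be^{-pb/96}\le b_0+(96/p)^2.\qquad∎$$

**Lemma 2.4.** *The output of Algorithm 1 satisfies E[M_p | A⁽¹⁾] ≤ 8z + 2k/p.*

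*Proof.* Let F = {Y = 1, X = 0}, and give its entries independent rate-one exponential clocks. The relevant part of the scan has the same law as scanning F in clock order until time τ₀ = −log(1−p) ≥ p. Continue this process beyond τ₀, still stopping after 2k picks. Let F(τ) be the part of F that is unfilled at time τ.

While the process runs, picks occur at rate |F(τ)|, and each is uniform on F(τ). Since F(τ) decreases and there are at most 2k picks,

$$2k\ \ge\ \tau_0\,\mathbb E\big[|F(\tau_0)|\,\mathbb I(\text{fewer than }2k\text{ picks by time }\tau_0)\big].$$

On the complementary event, F(τ₀) = F(∞). It remains to show that E|F(∞)| ≤ 8z.

Suppose |F(∞)| ≥ x > 0. Then there were 2k picks, each from a set of size at least x. No two picks share a line, so at most k lie on the lines of Lemma 2.3. At least k picks therefore lie among the at most z remaining disagreements. A union bound gives

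$$\Pr(|F(\infty)|\ge x)\le\binom{2k}{k}(z/x)^k\le(4z/x)^k.$$

Since k ≥ 2, integrating over x gives E|F(∞)| ≤ 8z. ∎

### 2.3 An Efficient Estimator

Algorithm 1 uses exhaustive search. With more data, we can instead exploit the fact that zeros of Y produce no noise. After a first estimate, the region predicted to be zero has little noise outside a thin strip of lines. That strip is long enough to learn its subspace accurately.

Split A into five samples of rate p, and set K′ = 105ℓ/p. To *round* means to threshold at 1/2, and ∘ denotes the entrywise product.

> **Algorithm 2**
>
> 1. Let M be a best rank-r approximation of A⁽¹⁾/p, and round it to X. If v > rm/p, return X.
> 2. Mark each line having at least pm/α² entries with A⁽²⁾ = 1 and X = 0. Let O be the indicator of the entries that have X = 0 and lie on no marked line.
> 3. Minimize ‖O ∘ (A⁽³⁾/p − Z)‖_F², to additive accuracy 1, subject to ‖Z − M‖_* ≤ 25r√(m/p). Predict the rounding of Z on O. Predict 1 on all other entries off the marked lines.
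> 4. Apply STRIP to the marked rows. Apply it also to the transpose of the remaining part of the marked columns.
>
> **STRIP** (all matrices are restricted to the strip)
>
> a. If there are at most r rows, return all ones.
>
> b. Let a_j be the columns of A⁽⁴⁾, and set G = p⁻² Σ_j (a_j a_jᵀ − (1−p) diag(a_j)). Let the columns of Q be orthonormal eigenvectors for the r largest eigenvalues of G. Write q_iᵀ for the rows of Q.
>
> c. Start from W = diag(w_i) = I, and maintain Γ = m⁻²I + QᵀWQ. While some score w_i q_iᵀΓ⁻¹q_i exceeds 1/K′, halve that w_i.
>
> d. Predict 1 on the rows with w_i < 1. On the other rows, predict the rounding of QΓ⁻¹QᵀW A⁽⁵⁾/p.

Step b is the usual diagonal correction for missing data [13]. Step c is a form of the leverage-score reweighting of Cohen et al. [14].

### 2.4 Theoretical Analysis

**Theorem 1.** *For every α ≥ 1 and Y ∈ 𝒴(r,v), Algorithm 1 satisfies*

$$\mathbb EM_p\le C\Big(\frac{rm}{\alpha\rho}+\frac{r\ell}{\rho^2}+v\Big),\qquad \mathbb EM_n\le C\Big(\frac{rm\ell}{\rho}+v\Big).$$

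*Consequently,*

$$\mathfrak C(\mathcal Y(r,v))\le C\min\Big\{nm,\ \frac{rm\ell}{\rho}+\frac{\alpha r\ell}{\rho^2}+\alpha v\Big\}.\tag{2.2}$$

*Proof.* The bound on M_p follows from Lemmas 2.3 and 2.4. The matrix X has at most km + z false positives, and filling adds at most 4km. If 1/ρ ≤ m, the term 1/p² in Ez is O(rmℓ/ρ). If 1/ρ > m, the bound on M_n follows from M_n ≤ nm ≤ m/ρ. ∎

For Algorithm 2 we use two published inequalities. Both are stated for matrices whose dimensions are at most m.

**(F1)** ([15], in the form recalled in [4].) Suppose N has independent centered entries bounded by b, and the variances in each line sum to at most σ². Then Pr(‖N‖ ≥ 4σ + t) ≤ 2m·exp(−ct²/b²) for t > 0.

**(F2)** ([16, Theorem I].) Let N_i be independent centered matrices, and put ν = max{‖Σ E N_iN_iᵀ‖, ‖Σ E N_iᵀN_i‖}. Then

$$\Big(\mathbb E\big\|\textstyle\sum_iN_i\big\|^2\Big)^{1/2}\le C\sqrt{\Lambda\nu}+C\Lambda\big(\mathbb E\max_i\|N_i\|^2\big)^{1/2}.$$

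For the rest of this section we allow a real low-rank part, and assume

$$Y=U+V\in\{0,1\}^{n\times m},\quad \operatorname{rank}U\le r,\quad \|V\|_F^2\le v,\quad \rho m\ge\alpha^4r\Lambda^2.\tag{2.3}$$

The noise N⁽ˢ⁾ = A⁽ˢ⁾/p − Y has independent centered entries. They are bounded by 1/p and have variances at most Y_ij/p.

**Lemma 2.5.** *Assume (2.3), and let k′ = C₀α²r/p for a fixed constant C₀ ≥ 1. On any fixed submatrix of Y or Yᵀ with at most k′ rows, STRIP has expected cost O(rmℓ/p + αv). It halves each weight at most 1 + log₂(K′m²) times.*

*Proof.* Restrict all matrices to the strip. We may assume that it has more than r rows. Constants in this proof may depend on C₀.

*The subspace.* Write N = N⁽⁴⁾, with columns e_j. Then

$$G=YY^\top+YN^\top+NY^\top+H,\qquad H=\sum_jH_j,\qquad H_j=e_je_j^\top-\frac{1-p}{p^2}\operatorname{diag}(a_j).$$

The H_j are independent and centered. Let P be the orthogonal projection onto the row space of Y. Let Π = QQᵀ, and let Π₀ be a rank-r orthogonal projection with Π₀U = U. Put η = ‖(I − Π)Y‖_F.

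We have tr(ΠG) ≥ tr(Π₀G) and rank(Π − Π₀) ≤ 2r. Therefore

$$\eta^2\le v+2\langle(\Pi-\Pi_0)Y,NP\rangle+\operatorname{tr}((\Pi-\Pi_0)H)\le v+2\sqrt{2r}\,(\eta+\sqrt v)\|NP\|+2r\|H\|.$$

Hence η² ≤ C(v + r‖NP‖² + r‖H‖).

Expand NP over the entries of N. The summands have norm at most 1/p. Since tr P ≤ k′ and there are at most k′ rows, ν ≤ k′/p. Thus (F2) gives

$$\mathbb E\|NP\|^2\le C(\Lambda k'/p+\Lambda^2/p^2).$$

For H, we have H_j² ⪯ 2‖e_j‖²e_je_jᵀ + 2p⁻⁴diag(a_j). The expectation of the right side is diagonal, with entries at most 2k′/p² + 4/p³ ≤ 6k′/p². Also ‖H_j‖ ≤ k′ + ‖a_j‖₁/p², and the Chernoff bound gives E max_j ‖a_j‖₁² ≤ C(pk′ + Λ)². So (F2) gives

$$\mathbb E\|H\|\le C\big(\sqrt{\Lambda k'm}/p+\Lambda k'/p+\Lambda^2/p^2\big).$$

By (2.3), Λk′ ≤ Cm/α² and Λ²/p ≤ Cm/α. We conclude that

$$\mathbb E\eta^2\le C\big(v+rm/(\alpha p)\big).\tag{2.4}$$

*The weights.* The matrix Γ⁻¹ only increases during step c. A row that has been halved therefore keeps a score above 1/(2K′). The scores sum to at most r, so at most 2K′r rows are ever halved. Each score is at most w_i m², which bounds the number of halvings.

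Let J be the set of untouched rows, and let B consist of the rows J of QΓ⁻¹QᵀW. The matrix T = W^{1/2}QΓ⁻¹QᵀW^{1/2} satisfies 0 ⪯ T ⪯ I, and its diagonal entries are at most 1/K′. Since B also consists of the rows J of TW^{1/2},

$$\|B\|\le1,\qquad |B_{ij}|\le1/K',\qquad \sum_jB_{ij}^2\le1/K'.\tag{2.5}$$

Moreover, BQ − Q_J = −m⁻²Q_JΓ⁻¹. This has norm at most 1/m, because Q_JᵀQ_J ⪯ Γ and Γ ⪰ m⁻²I. Splitting Y into ΠY and (I − Π)Y, and using ‖Y‖_F ≤ m, gives

$$\|BY-Y_J\|_F\le1+2\eta.$$

*The mistakes.* The matrix B is independent of N⁽⁵⁾. By (2.5) and Bernstein's inequality, each entry of BN⁽⁵⁾ has absolute value at least 1/4 with probability at most 2e^{−pK′/35} ≤ α⁻³. A mistake in a row of J requires either this event or an entry of BY − Y_J of absolute value at least 1/4. The expected cost is thus at most

$$2K'rm+\alpha\big(16\,\mathbb E(1+2\eta)^2+k'm\alpha^{-3}\big).$$

The claim follows from (2.4) and α ≤ Cm. ∎

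**Theorem 2.** *Under (2.3), Algorithm 2, given r, v, ρ and α, has expected cost at most C(rmℓ/ρ + αv). It runs in polynomial time, counting spectral decompositions as polynomial-time operations.*

*Proof.* We may discard a bounded number of events of probability at most Cm·exp(−cΛ²). The cost never exceeds αm² ≤ Cm³, so these events contribute O(1).

*Step 1.* By (F1), we may assume ‖N⁽¹⁾‖ ≤ 5√(m/p). Optimality of M gives ‖M − U‖_F² ≤ 2⟨M − U, V + N⁽¹⁾⟩, and so

$$\|M-U\|_F\le2\sqrt v+2\sqrt{2r}\,\|N^{(1)}\|.$$

Thus X makes at most 4‖M − Y‖_F² ≤ C(v + rm/p) mistakes. This settles the case v > rm/p. Otherwise X makes at most Crm/p mistakes. Also ‖M − U‖_* ≤ √(2r)‖M − U‖_F ≤ 25r√(m/p), so U is feasible in step 3.

*Step 2.* Let F = {Y = 1, X = 0}. We have pm/α² ≥ Λ²/5. By the Chernoff bounds, we may assume that each marked line contains at least m/(2α²) entries of F, and each unmarked line at most 2m/α². Hence at most C₀α²r/p lines are marked, for a universal C₀.

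*Step 3.* The variances in each line of O ∘ N⁽³⁾ sum to at most 2m/(α²p). By (F1), we may assume ‖O ∘ N⁽³⁾‖ ≤ Cα⁻¹√(m/p). Comparing Z with U gives

$$\|O\circ(Z-Y)\|_F^2\le1+v+2\|O\circ N^{(3)}\|\,\|Z-U\|_*\le1+v+\frac{Crm}{\alpha p}.$$

The cost on O is at most 4α times this quantity. Every other mistake off the marked lines is a false positive of X, so those cost at most Crm/p in total.

*Step 4.* Condition on the first three samples and apply Lemma 2.5 twice.

The algorithm uses three spectral decompositions, one convex program and polynomially many weight updates. ∎

## 3 Lower Bounds

We now show that these guarantees leave little room for improvement. We first give the hard instances and then compare them with the upper bounds.

### 3.1 Hard Instances

Draw Y from a prior. Let ω range over the values of A together with any side information that we reveal. At an entry e, every estimator pays in expectation at least

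$$\sum_\omega\min\{\alpha\Pr(Y_e=1,\omega),\ \Pr(Y_e=0,\omega)\}.\tag{3.1}$$

Put λ = −log(1−ρ) ≤ 2ρ. A set of entries is *silent* if A vanishes on it. Our first construction is a cost-sensitive version of the familiar unobserved-block argument; see, for example, [4].

**Lemma 3.1.** *We have ℭ(𝒴(r,0)) ≥ c·min{nm, rmℓ/ρ} and ℭ(𝒴(r,v)) ≥ c·min{nm, αv}.*

*Proof.* Let b = min{n, ⌈ℓ/λ⌉}. Take g = min{r, ⌊n/b⌋} disjoint groups of b rows, and set the other rows to zero. In each column, give each group a common value chosen by an independent fair coin. The rank is at most r.

Such a cell is all ones and silent with probability (1−ρ)^b/2 ≥ 1/(8α). It is all zeros with probability 1/2. By (3.1), each of the gbm entries costs at least 1/8. Since gb ≥ min{rb, n/2}, the first bound follows.

For the second, we may assume v ≥ 1 and nm ≥ 2, because the first bound covers nm = 1. Take v′ = min{v, ⌊nm/2⌋} disjoint groups of b = ⌊nm/v′⌋ ≥ 2 entries. Place a single one in each group, uniformly and independently, and zeros elsewhere. Each group is silent with probability at least 1/2, wherever its one lies. So (3.1) gives a total of at least

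$$v'b\min\{\alpha/(2b),1/4\}\ge c\min\{\alpha v,nm\}.\qquad∎$$

The next construction hides positives where suspicious rows meet suspicious columns. Separate blocks of side 1/ρ would hide about r/ρ² of them. We hide more at the same rank by also deleting ones from a dense background.

**Lemma 3.2.** *Let h ≥ 0 be an integer and t = 2^h. If (2h+1)t ≤ r and 4rt ≤ ρn, then*

$$\mathfrak C(\mathcal Y(r,0))\ge c\min\Big\{\frac{\alpha r}{\rho^2}\cdot\frac{t}{2h+1},\ \ nm\,e^{-17ht}\Big\}.$$

*Proof.* *The prior.* Assign n₀ = ⌊n/t⌋ rows and m₀ = ⌊m/t⌋ columns to each *class* b ∈ {0,1}^h. Set any leftover lines to zero. Let g = ⌊r/((2h+1)t)⌋.

Independently, each assigned row receives at most one *label* (γ,a) ∈ {1,…,g} × {0,1}^h, each label having probability π = 1/(ρn₀). Columns receive labels in the same way, with π′ = 1/(ρm₀). Since gtπ ≤ 2rt/(ρn) ≤ 1/2, every line is unlabeled with probability at least 1/2.

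Consider a row of class b and a column of class b′. Their entry is 𝕀(b ≠ b′), unless they have labels (γ,a) and (γ,a′) with the same γ. In that case it is 1 − Σ_{s=1}^h Z_s, where

$$Z_s=\mathbb I(a,a'\text{ first differ at bit }s)\cdot\mathbb I(b,b'\text{ agree in their first }h-s\text{ bits}).$$

At most one Z_s is nonzero, so Y is a 0-1 matrix. When b = b′, the modified entry equals 𝕀(a = a′).

*The rank.* The background 𝕀(b ≠ b′) has rank at most t, and vanishes if h = 0. For each γ, we add 𝕀(b = b′) − Σ_s Z_s on a submatrix. Each of these h+1 terms depends on the row through only h bits, so it has rank at most t. Therefore

$$\operatorname{rank}Y\le ht+g(h+1)t\le r.$$

*The cost.* Fix a row i and a column j of the same class, and reveal the labels of all other lines. Let H₀ be the event that both lines are unlabeled. It has probability at least 1/4 and gives Y_ij = 0. For a label x, let H_x be the event that both lines have label x. It has probability ππ′ and gives Y_ij = 1.

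Let d_x⁺ count the entries that equal 1 under H_x and 0 under H₀. Let d_x⁻ count the reverse. All these entries lie in row i or column j.

- Apart from (i,j), an entry counts toward d_x⁺ only if its other line has the same class and has label x.
- An entry counts toward d_x⁻ only if some Z_s equals 1. For each s, this allows t class–label pairs for the other line.

Each class–label pair occurs in expectation on at most 1/ρ other rows and 1/ρ other columns. By Markov's inequality, for each x, with probability at least 1/2,

$$d_x^+\le1+8/\rho\qquad\text{and}\qquad d_x^-\le8ht/\rho.\tag{3.2}$$

Let P₀ and P_x be the laws of A under H₀ and H_x. Let Q_x be the law obtained by sampling only the ones common to the two matrices. Then, pointwise,

$$P_x\ge e^{-\lambda d_x^+}Q_x,\qquad P_0\ge e^{-\lambda d_x^-}Q_x.$$

Divide the mass of H₀ equally among the gt labels. Given the revealed labels, (3.1) is at least

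$$\sum_x\min\Big\{\alpha\pi\pi'e^{-\lambda d_x^+},\ \frac{e^{-\lambda d_x^-}}{4gt}\Big\}.$$

By (3.2), its expectation is at least c·min{αgtππ′, e^{−16ht}}. Summing over the tn₀m₀ choices of (i,j) gives

$$c\min\{\alpha gt^2/\rho^2,\ tn_0m_0e^{-16ht}\}.$$

Finally, gt ≥ r/(2(2h+1)) and tn₀m₀ ≥ nm/(4t) ≥ nm·e^{−ht}/4. ∎

### 3.2 Comparison with the Upper Bounds

**Theorem 3.** *For every α ≥ 1,*

$$\mathfrak C(\mathcal Y(r,v))\ge c\min\Big\{nm,\ \frac{rm\ell}{\rho}+\frac{\alpha r}{\rho^2}+\alpha v\Big\}.$$

*In particular, if α ≤ ρm, then*

$$\mathfrak C(\mathcal Y(r,v))=\Theta\Big(\min\Big\{nm,\ \frac{rm\log(2\alpha)}{\rho}+\alpha v\Big\}\Big).$$

*Proof.* Lemma 3.1 supplies the terms rmℓ/ρ and αv. If 4r ≤ ρn, Lemma 3.2 with h = 0 supplies the term αr/ρ². Otherwise Lemma 3.1 already gives c·nm. When α ≤ ρm, we have αrℓ/ρ² ≤ rmℓ/ρ, so (2.2) matches the lower bound. ∎

For α > ρm, Theorems 1 and 3 differ by at most a factor O(ℓ). The next theorem shows that most of this factor can be necessary.

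**Theorem 4.** *Fix 0 < ε ≤ 1. If r ≥ ℓ and α^{1+ε}r ≤ ρ²nm, then*

$$\mathfrak C(\mathcal Y(r,0))\ge c_\varepsilon\,\frac{\alpha r\ell}{\rho^2\log^2(2+\ell)}.$$

*Under these conditions, (2.2) is tight up to a factor O_ε(log²(2+ℓ)).*

*Proof.* The hypothesis gives

$$nm\ \ge\ nm(2\alpha)^{-\varepsilon/2}\ \ge\ c_\varepsilon\,\alpha r\ell/\rho^2.\tag{3.3}$$

If εℓ < 17, Theorem 3 suffices. Otherwise take the largest h with (2h+1)2^h ≤ εℓ/17, and put t = 2^h. Then

$$(2h+1)t\le r,\qquad e^{-17ht}\ge(2\alpha)^{-\varepsilon/2},\qquad \frac t{2h+1}\ge\frac{c\,\varepsilon\ell}{\log^2(2+\ell)}.$$

If 4rt ≤ ρn, apply Lemma 3.2 and (3.3). If not, then rℓ/ρ ≥ n/4, and we apply Lemma 3.1 and (3.3). The last claim follows by combining this bound with Theorem 3. ∎

**Remark:** Tuning the weights of CSRR cannot produce the logarithmic dependence. With positive regularization parameters, every global minimizer of its objective vanishes on a silent column. Indeed, zeroing that column in both components makes its loss zero, and strictly lowers the penalty unless it was already zero.

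Now suppose n ≥ ⌈1/ρ⌉, and let Y have ⌈1/ρ⌉ all-one rows and zeros elsewhere. Each column is silent with probability at least 1/8, so these minimizers pay at least αm/(8ρ). For α ≤ ρm, Algorithm 1 with r = 1 pays O(m log(2α)/ρ).

### 3.3 Analysis for the Log-Determinant Ball

Let ℒ(R) be the set of 0-1 matrices whose singular values satisfy Σ_i log(1 + σ_i) ≤ R. This is the ball of the regularizer in [1].

**Theorem 5.** *If R ≥ Λ and ρm ≥ 4α⁴RΛ, then*

$$\mathfrak C(\mathcal L(R))=\Theta\Big(\min\Big\{nm,\ \frac{Rm\log(2\alpha)}{\rho\log(1+m)}\Big\}\Big),$$

*and this order is attained in polynomial time.*

*Proof.* Every singular value of a 0-1 matrix is at most m. Hence ℒ(R) contains 𝒴(min{n, ⌊R/Λ⌋}, 0), and Lemma 3.1 gives the lower bound.

For the upper bound, put r = ⌊4R/Λ⌋. If r > n, predict all ones. Otherwise, note that log(1 + m^{1/4}) ≥ Λ/4, so at most r singular values exceed m^{1/4}. Since x²/log(1+x) is increasing, the squares of the others sum to at most v = 4R√m/Λ. Thus (2.3) holds.

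The hypothesis also gives α ≤ √m, so αv ≤ 4Rm/Λ. Theorem 2, or the all-ones prediction if its bound is smaller, gives the claimed order. ∎

## 4 Conclusion

We determined the minimax order of cost-sensitive recovery for low-rank 0-1 matrices with sparse outliers, for all cost ratios 1 ≤ α ≤ ρm. The low-rank part contributes a factor log(2α), and the outliers contribute a factor α. Under a stronger sampling condition, the optimal order is attainable in polynomial time, and the logarithmic dependence extends to log-determinant balls.

Two questions remain open. For α > ρm, our bounds differ by a factor of at most O(log 2α), which Theorem 4 reduces to a squared iterated logarithm under its hypotheses. We also do not know whether a polynomial-time estimator can match Algorithm 1 throughout its range.
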